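# The Exact Price of Malicious Workers in the Gaussian CEO Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the quadratic Gaussian CEO problem, a server estimates a Gaussian vector from compressed noisy copies held by $n$ workers. Kosut and Tong (2009) asked how much the error grows when a fraction $\beta<1/2$ of the workers is malicious, and located the answer within a factor of four. We determine it for every fixed rate per worker. As $n\to\infty$, the optimal mean squared error is the fault-free optimum multiplied by

$$
k(\beta)=\frac{1+\sqrt\beta}{1-\sqrt\beta}\quad\text{if }\beta\le\tfrac14,\qquad\qquad k(\beta)=1+\frac1{1-2\beta}\quad\text{if }\beta\ge\tfrac14 .
$$

This lies strictly between the two earlier bounds. The upper bound uses a new filter for inputs whose noises are nearly orthogonal. The lower bound holds for all codes in all dimensions. Above $\beta=1/4$, it uses malicious noise that cancels honest noise in pairs.

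## 1 Introduction

Federated systems repeatedly estimate one high-dimensional vector, such as a gradient, from noisy copies held by many workers. Bandwidth forces the workers to compress. The standard information-theoretic model of this task is the quadratic Gaussian CEO problem (Viswanathan & Berger, 1997). It is solved when all workers are honest (Prabhakaran et al., 2004; Oohama, 2005). With unit noise variance and $r$ nats per coordinate per worker, the error per coordinate is asymptotic to $1/(n(1-e^{-2r}))$.

**Malicious workers.** Kosut and Tong (2009) allowed an unknown fraction $\beta$ of the workers to send arbitrary messages, with knowledge of the source and of all observations. For many workers and a large sum rate, they showed that the error grows by a factor between

$$
\frac1{1-2\beta}\qquad\text{and}\qquad\frac{(\sqrt{1-\beta}+\sqrt\beta)^2}{(1-\beta)(1-2\beta)} .\tag{1}
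$$

The ratio of these bounds tends to four as $\beta\to1/2$. For small $\beta$, they leave open whether the relative excess error has order $\beta$ or $\sqrt\beta$. We know of no later improvement.

### 1.1 Contributions

Our starting point is CafCor (Allouah et al., 2025), which combines pairwise-cancelling privacy noise with a spectral filter called CAF. Its key observation is that high-dimensional isotropic noise has a flat spectrum, so a suitable filter tolerates noise far larger than the target accuracy. We apply this observation to quantization noise, and we give the cancelling noise to the adversary.

**Algorithm.** Quantizing and then running CAF already gives error $O(1/n)$, but not the best constant. We design a polynomial-time *load-balancing filter* (LBF) with constant $k(\beta)$. As with CAF, its guarantee covers all plausible honest sets at once.

**A matching converse.** We show that groups of workers running an arbitrary code behave like Gaussian observations, with an approximation error that is uniform in the dimension. This transfers an attack on Gaussian observations to every code.

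**Scope.** We fix the rate per worker, which may be arbitrarily small or infinite, and let $n\to\infty$. Kosut and Tong state (1) with $n\to\infty$ taken first at a fixed sum rate. Our upper bound also holds in that order of limits. We do not prove the converse in that order.

### 1.2 Related Work

The closest work is Kosut and Tong (2009). Their scheme quantizes and bins so that any $n-2f$ honest messages can be decoded jointly. We keep that design and its rate condition, and replace the estimator. Their converse is a Singleton-type argument with two competing explanations of the messages, whereas ours uses many.

The order of the optimal error in robust Gaussian mean estimation is known (Chen et al., 2018), and efficient filters go back to Diakonikolas et al. (2016). Robustness with compression has been studied for estimation (Acharya et al., 2021; Abdalla & Chen, 2026) and for learning (Li et al., 2026). These works do not give the leading constant considered here. Adversaries that cancel honest noise also appear in robust mean testing (Canonne et al., 2023).

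Several of our tools are borrowed. The loads in LBF form a lexicographically optimal base (Fujishige, 1980). Fisher information was used in CEO converses by Viswanathan and Berger (1997), and in central limit theorems by Johnson and Barron (2004). Our score martingale is Föllmer's drift (see Lehec, 2013).

## 2 Problem Statement

The source is $X\sim\mathcal N(0,\sigma^2I_d)$, with $\sigma>0$ fixed. Worker $i\in[n]$ observes $Y_i=X+N_i$, where the $N_i\sim\mathcal N(0,I_d)$ are independent of each other and of $X$. Logarithms are natural.

### 2.1 Communication

**Definition 2.1 (Code).** A code of rate $r\in(0,\infty]$ consists of a dimension $d$, encoders $e_i:\mathbb R^d\to\mathcal C_i$, and a decoder $\phi:\prod_i\mathcal C_i\to\mathbb R^d$. The alphabets are finite and satisfy $\sum_i\log|\mathcal C_i|\le ndr$.

Rates may thus be shared unequally. We write $C_i=e_i(Y_i)$.

### 2.2 Robustness

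**Definition 2.2 (Robust distortion).** The distortion of a code against $f$ malicious workers is

$$
\frac1d\,\mathbb E\max_c\|\phi(c)-X\|^2,
$$

where $c$ ranges over the message vectors that differ from $(C_1,\dots,C_n)$ in at most $f$ places. Its infimum over all codes of rate $r$ is $D(n,f,r)$.

## 3 Algorithm: LoadBin

Fix a quantization variance $q>0$ and a tolerance $\epsilon>0$, and put $v=1+q$. A tuple $(u_i)_{i\in A}$ is *typical* if

$$
\big|\langle u_i,u_j\rangle/d-\sigma^2-v\mathbf 1\{i=j\}\big|\le\epsilon\qquad\text{for all }i,j\in A .
$$

Each worker has an independent public codebook. It is a Poisson process in $\mathbb R^d$ with one expected point per ball of radius $\sqrt{qd}$. Each codeword receives an independent uniform color among $\lfloor e^{dr}\rfloor$.

> **Algorithm 1: LoadBin**
>
> 1. Worker $i$ sends the color of its codeword $U_i$ nearest to $Y_i$.
> 2. The server lists the *explanations*: typical tuples of codewords of $n-f$ workers that have the received colors.
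> 3. It takes $u_i$ from any explanation involving $i$, or sets $u_i=0$ if there is none.
> 4. It returns $\sqrt{vd}\cdot\mathrm{LBF}(u_1/\sqrt{vd},\dots,u_n/\sqrt{vd})$, projected onto the ball of radius $2\sigma\sqrt d$ about the origin.

**Load-balancing filter (LBF).** After rescaling, honest inputs have pairwise squared distances close to $2$. Any other distance is a *conflict*, and shows that one of the two workers is malicious. LBF spreads the blame for conflicts as evenly as possible and turns it into weights. We write $w(A)=\sum_{i\in A}w_i$.

> **Algorithm 2: LBF**
>
> **Input:** $u_1,\dots,u_n$; a bound $1\le f<n/2$; a tolerance $\epsilon$.
>
> 1. Set $\beta=f/n$, $\eta=1-2\beta$, $s=\min(\sqrt\beta,\eta)$ and $c=\frac{(1+s)^2}{s(1+\eta)}$.
> 2. Join $i\ne j$ if $\big|\|u_i-u_j\|^2-2\big|>4\epsilon$. Let $\partial A$ be the set of vertices with a neighbor in $A$.
> 3. Minimize $\sum_i(1-y_i)^2$ over the loads $y\in[0,1]^n$ satisfying $y(A)\le|\partial A|$ for all $A\subseteq[n]$.
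> 4. Set $a=\frac1n\sum_i(1-y_i)$. If $a=0$, return $0$.
> 5. Set $g_i=\dfrac{c(1-y_i)}{c+y_i/a}$ and return $\sum_ig_iu_i/\sum_ig_i$.

By Hall's theorem, the constraints in step 3 say that every $i$ can route $y_i$ units to its neighbors, each of which has capacity one. Step 3 is therefore a convex quadratic program of polynomial size. We make no efficiency claim for the random codebooks.

## 4 Theoretical Analysis

### 4.1 Robustness Analysis

The guarantee of LBF is deterministic. Its proof is in Appendix A.

**Proposition 4.1.** *Let $1\le f<n/2$. Suppose that a point $x$ and a set $H$ of $n-f$ indices satisfy $|\langle u_i-x,u_j-x\rangle-\mathbf 1\{i=j\}|\le\epsilon$ for all $i,j\in H$. Then*

$$
\|\mathrm{LBF}(u_1,\dots,u_n)-x\|^2\le(1+3n\epsilon)\,\frac{k(f/n)}n .
$$

Appendix B shows that the server recovers every honest codeword, which gives the following bound.

**Theorem 4.2.** *Let $1\le f<n/2$ and $q>0$. Then $D(n,f,r)\le(1+q)\,k(f/n)/n$ whenever*

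$$
r>\frac12\log\frac{1+q}q+\frac1{2(n-2f)}\log\Big(1+\frac{(n-2f)\sigma^2}{1+q}\Big).\tag{2}
$$

### 4.2 Converse Analysis

**Theorem 4.3.** *For all $\beta\in(0,1/2)$ and $r\in(0,\infty]$,*

$$
\liminf_{n\to\infty}\,nD(n,\lfloor\beta n\rfloor,r)\ge\frac{k(\beta)}{1-e^{-2r}} .
$$

The proof is in Appendix C. The attack has two parts. First, $\gamma n$ malicious workers cancel the noise of $\gamma n$ honest workers. The server sees the conflict but cannot tell which side is lying. Second, the remaining malicious workers send noise that looks honest but is aligned with the honest estimation error. Together they force the factor

$$
\frac1{1-2\gamma}\cdot\frac{1+\lambda}{1-\lambda},\qquad\lambda=\sqrt{\frac{\beta-\gamma}{1-\gamma}} .\tag{3}
$$

For $\beta\le1/4$, take $\gamma=0$. For $\beta>1/4$, take $\gamma=1-\frac1{4\beta}$, so that $\lambda=1-2\beta$. In both cases $\gamma<\beta$ and (3) equals $k(\beta)$.

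### 4.3 Rate-Distortion Trade-off

**Corollary 4.4.** *For all $\beta\in(0,1/2)$ and $r\in(0,\infty]$,*

$$
\lim_{n\to\infty}nD(n,\lfloor\beta n\rfloor,r)=\frac{k(\beta)}{1-e^{-2r}} .
$$

*Moreover, $\limsup_{R\to\infty}\limsup_{n\to\infty}2R\,D(n,\lfloor\beta n\rfloor,R/n)\le k(\beta)$.*

*Proof.* If $1+q>1/(1-e^{-2r})$, then (2) holds for large $n$. Theorems 4.2 and 4.3 give the first claim. For the second, take $q=n/\theta$. The sum rate required by (2) tends to $\theta/2+O(\log\theta)$, and the distortion bound tends to $k(\beta)/\theta$. Let $\theta\to\infty$. ∎

The factor $k(\beta)$ does not depend on the rate. Thus compression gives the adversary no additional relative advantage.

## 5 Comparison with Prior Bounds

The table evaluates (1) and $k(\beta)$.

| $\beta$ | Lower bound in (1) | $k(\beta)$ | Upper bound in (1) |
|---|---|---|---|
| 0.01 | 1.02 | **1.22** | 1.24 |
| 0.10 | 1.25 | **1.92** | 2.22 |
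| 0.25 | 2 | **3** | 4.98 |
| 1/3 | 3 | **4** | 8.74 |
| 0.45 | 10 | **11** | 36.3 |

For small $\beta$, the relative excess error is $2\sqrt\beta+O(\beta)$, as in the earlier upper bound. Near $\beta=1/2$, the earlier lower bound has the correct leading term.

## 6 Conclusion

With many workers at a fixed rate, malicious workers multiply the optimal distortion by exactly $k(\beta)$. Up to $\beta=1/4$, an attack that leaves the law of the messages unchanged is optimal. Beyond that point, our optimal attack spends part of its budget on cancellation. The exact region for finite $n$ remains open, as does the converse when $n\to\infty$ at a fixed sum rate.

## Organization of the Appendix

Appendix A analyzes the filter, Appendix B analyzes the codebooks, and Appendix C proves the converse. Auxiliary notation is local to each appendix.

## A Robustness Analysis: Proof of Proposition 4.1

Let $T=[n]\setminus H$. A set is *independent* if it contains no conflict. By hypothesis, $H$ is independent.

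**Lemma A.1.** *Let $S=\{i:y_i<\theta\}$ with $\theta\le1$, and let $\nu=|H\cap\partial S|/n$. Then $S$ is independent, $n\nu\le y(S\cap T)$, and $1-2\nu\ge a$. Moreover,*

$$
\frac2n\sum_{i\in T}(1-y_i)\le a-\eta .\tag{4}
$$

*In particular, $a\ge\eta>0$.*

*Proof.* Call $A$ *tight* if $y(A)=|\partial A|$. Since $A\mapsto|\partial A|$ is submodular, tight sets are closed under unions and intersections.

If $y_i<1$, some tight set contains $i$, since otherwise we could increase $y_i$. Let $A_i$ be the smallest one. No $j\in A_i$ has $y_j>y_i$, because moving a little load from $j$ to $i$ would be feasible and would lower the objective. Hence $S=\bigcup_{i\in S}A_i$ is tight.

Since $\partial(S\setminus\partial S)\subseteq\partial S\setminus S$, we have $y(S\setminus\partial S)\le y(S)-|S\cap\partial S|$. Thus $y(S\cap\partial S)\ge|S\cap\partial S|$. All loads in $S$ are below one, so $S\cap\partial S$ is empty and $S$ is independent.

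Next, $\partial(S\cap H)\subseteq\partial S\setminus H$. Therefore

$$
n\nu\le|\partial S|-|\partial(S\cap H)|\le y(S)-y(S\cap H)=y(S\cap T).
$$

Let $S^*=\{i:y_i<1\}$. Then $an=|S^*|-|\partial S^*|\le n-2|\partial S^*|\le n(1-2\nu)$.

Finally, $J=S^*\cup(H\setminus\partial S^*)$ is independent, and

$$
|J|=n-f+|S^*\cap T|-|H\cap\partial S^*|\ge n-f+\sum_{i\in T}(1-y_i).
$$

Also $2|J|-n\le|J|-|\partial J|\le|J|-y(J)\le an$. These two bounds give (4). ∎

**Lemma A.2.** *There is $z\in\mathbb R^n$, vanishing on $H$, such that every $w\in\mathbb R^n$ with independent support satisfies*

$$
\Big\|\sum_iw_i(u_i-x)\Big\|^2\le(1+3n\epsilon)\big(\|w\|^2+2\langle w,\mathbf 1\rangle\langle w,z\rangle\big).\tag{5}
$$

*If $J$ is independent and meets $H$, and $\rho=|J\cap T|/|J\cap H|$, then for every $\theta>0$,*

$$
2z(J)\le\theta+\rho(1+\theta)^2/\theta .\tag{6}
$$

*Proof.* Put $z_i'=(\|u_i-x\|^2-1)/2$ on $T$ and $z_i'=0$ on $H$. By polarization, $\langle u_i-x,u_j-x\rangle$ is within $3\epsilon$ of $\mathbf 1\{i=j\}+z_i'+z_j'$ whenever $i$ and $j$ are equal or not in conflict. This gives (5) with $z=z'/(1+3n\epsilon)$.

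For (6) we may assume $\rho>0$. Let $\alpha=\rho+\sqrt{\rho(1+\rho)}$. Take $w=\alpha$ on $J\cap H$, $w=-1$ on $J\cap T$, and $w=0$ elsewhere. Then $\|w\|^2=2\alpha\langle w,\mathbf 1\rangle>0$ and $\langle w,z\rangle=-z(J)$. The left side of (5) is nonnegative, so $z(J)\le\alpha$. Now use $2\sqrt{\rho(1+\rho)}\le\theta(1+\rho)+\rho/\theta$. ∎

**Proof of Proposition 4.1.** The weight $g_i$ decreases strictly from $1$ to $0$ as $y_i$ goes from $0$ to $1$. Hence Lemma A.1 applies to each level set $S=\{i:g_i>\ell\}$ with $0\le\ell<1$.

Fix such a set, and put $e=|S\cap T|/n$ and $t=1/(1-2\nu)\in[1,1/a]$. The set $J=S\cup(H\setminus\partial S)$ is independent. It satisfies $J\cap T=S\cap T$ and

$$
|J\cap H|/n=1-\beta-\nu=(1+\eta t)/(2t).
$$

Applying (6) with $\theta=st$ gives

$$
2z(S)\le st+2eF(t),\qquad F(t)=\frac{(1+st)^2}{s(1+\eta t)} .
$$

We have $F(1)=c$. Writing $\omega=(1+st)/(1+\eta t)$ and using $s\le\eta$, we get $F'=2\omega-(\eta/s)\omega^2\le1$. Also $s+2e\le\eta+2\beta=1$ and $t-1\le2\nu/a$. Thus

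$$
2z(S)\le s+2ce+\frac{2\nu}a\le s+\frac2n\sum_{i\in S\cap T}\Big(c+\frac{y_i}a\Big).
$$

Integrate over $\ell$. The identity $g_i(c+y_i/a)=c(1-y_i)$ and (4) yield

$$
2\langle g,z\rangle\le s+c(a-\eta).
$$

Let $\bar g=\frac1n\sum_ig_i$, so that $0<\bar g\le a\le1$. Summing the same identity over $i$ gives $ca=c\bar g+\frac1{na}\sum_ig_iy_i$. Now apply (5) to $w=g/(n\bar g)$. The output $\hat x$ satisfies

$$
\begin{aligned}
\frac{n\|\hat x-x\|^2}{1+3n\epsilon}
&\le\frac{\sum_ig_i^2}{n\bar g^2}+\frac{s+ca-c\eta}{\bar g}\\
&=c+\frac{s-c\eta}{\bar g}+\frac1{n\bar g^2}\sum_ig_i\Big(g_i+\frac{\bar g}ay_i\Big)
\le c+\frac{1+s-c\eta}{\bar g},
\end{aligned}
$$

where we used $g_i+y_i\le1$. The last numerator equals $\frac{(1+s)(s-\eta)}{s(1+\eta)}\le0$, so we may replace $\bar g$ by $1$. The result is

$$
1+s+\frac\beta{1-\beta}\cdot\frac{(1+s)^2}s,
$$

which equals $k(\beta)$ for $s=\min(\sqrt\beta,\eta)$. ∎

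## B Rate Analysis: Proof of Theorem 4.2

Fix $n$, $f$, $q$ and a small $\epsilon$. We may assume $r<\infty$. Let $d\to\infty$.

**Honest codewords.** The errors $U_i-Y_i$ are rotation invariant, and independent of each other and of $(X,Y_1,\dots,Y_n)$. They satisfy $\mathbb P(\|U_i-Y_i\|^2>tqd)=\exp(-t^{d/2})$. Hence, with probability tending to one:

- the tuple $(U_i)_{i\in[n]}$ is typical;
- $\|X\|\le2\sigma\sqrt d$;
- the Gram matrix of the vectors $(U_i-X)/\sqrt{vd}$ is entrywise within $\epsilon$ of the identity.

**False codewords.** Put $p=n-2f$. Call a typical tuple of codewords of $p$ workers *false* if it has the colors $C_i$ but differs somewhere from $(U_i)$. In any typical tuple,

$$
\Big\|u_{l+1}-\frac{\sigma^2}{v+l\sigma^2}\sum_{i\le l}u_i\Big\|^2\le d(v_l+4\epsilon),\qquad v_l=v\,\frac{v+(l+1)\sigma^2}{v+l\sigma^2}.
$$

Condition on all $Y_i$, $U_i$ and $C_i$. The other codewords of color $C_i$ form independent Poisson processes. Their intensity is at most the original one divided by $\lfloor e^{dr}\rfloor$.

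Fix the $p$ workers and the $j\ge1$ wrong positions, and list those positions last. The expected number of false tuples with this pattern is at most

$$
\prod_{l=p-j}^{p-1}\frac{((v_l+4\epsilon)/q)^{d/2}}{\lfloor e^{dr}\rfloor}.
$$

The $v_l$ decrease. So the geometric mean of the last $j$ is at most that of all $p$, which is $v(1+p\sigma^2/v)^{1/p}$. By (2), the product tends to zero when $\epsilon$ is small. A union bound over the finitely many patterns shows that, with probability tending to one, no false tuple exists.

**Distortion.** On these events, consider any attack that leaves a set $H$ of $n-f$ messages unchanged. The true codewords of $H$ form an explanation. Every explanation shares at least $p$ workers with $H$, so it is correct on all the shared workers. Thus $u_i=U_i$ on $H$.

Proposition 4.1 now bounds the squared error by $(1+3n\epsilon)vd\,k(f/n)/n$, and the projection does not increase it. Outside these events the squared error is at most $(2\sigma\sqrt d+\|X\|)^2$, which contributes $o(d)$ in expectation. Some fixed choice of codebooks does at least as well as the average. Let $\epsilon\to0$. ∎

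## C Converse Analysis: Proof of Theorem 4.3

### C.1 Preliminaries

We write $\mathcal L$ for a law and $\mathsf W$ for the quadratic Wasserstein distance. We use three standard facts.

**(P1)** If $\Lambda\succeq\lambda I$ with $\lambda>0$, and $\nu$ has a smooth positive density $p$, then

$$
\mathsf W^2(\nu,\mathcal N(\mu,\Lambda^{-1}))\le\lambda^{-2}\int\|\nabla\log p(x)+\Lambda(x-\mu)\|^2\,d\nu(x).
$$

This combines the inequalities of Gross (1975) and Talagrand (1996).

**(P2)** Let $\xi\sim\mathcal N(0,\tau I)$ and $\zeta\sim\mathcal N(0,wI)$ be independent. If $\varphi(\xi+\zeta)$ has no Hermite component of degree below $j$, then $\mathbb E\|\mathbb E[\varphi\mid\xi]\|^2\le(\tau/w)^j\,\mathbb E\|\varphi\|^2$.

**(P3)** A quantizer of $\mathcal N(0,wI_d)$ with $e^{d\rho}$ cells has mean squared error at least $dwe^{-2\rho}$. This is Shannon's distortion-rate bound.

### C.2 Proof Outline

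Fix an integer $m$ and $\delta\in(0,1/4]$. All implicit constants depend only on $m$ and $\delta$, and not on $d$ or the code. We may assume that $m$ divides $n$, by adding fewer than $m$ workers with constant messages.

We reveal some extra information and split the workers into $m$ groups. The next lemma says that each group then acts as one Gaussian observation. We run the attack on the groups in Section C.3 and prove the lemma in Section C.4.

**Lemma C.1.** *For all large $n$ and every code of rate $r$, there exist:*

- *a partition of the workers into $m$ equal groups;*
- *a variable $V$, and variables $M_1,\dots,M_m$ that are independent given $(V,X)$, where $M_j$ contains the messages of group $j$;*
- *a matrix $\Sigma=\Sigma(V)$ with $0\prec\Sigma\preceq\frac m{n\delta}I$, and statistics $W_j=W_j(V,M_j)$.*

*Writing $\bar W_H$ for the average of $W_j$ over a nonempty set $H\subseteq[m]$, they satisfy*

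$$
\mathbb E\operatorname{tr}\Sigma\ge\frac{md}n\Big(\frac{1-e^{-2r}}{1-2\delta}+\delta\Big)^{-1},\tag{7}
$$

$$
\mathbb E\,\mathsf W^2\big(\mathcal L(X-\bar W_H\mid V,M_H),\,\mathcal N(0,\Sigma/|H|)\big)=O(dn^{-4/3}),\tag{8}
$$

$$
\mathbb E\,\mathsf W^2\big(\mathcal L(W_j-X\mid V,X),\,\mathcal N(0,\Sigma)\big)=O(dn^{-4/3}).\tag{9}
$$

### C.3 Proof of Theorem 4.3

Write $\zeta\approx\zeta'$ if $\mathbb E\|\zeta-\zeta'\|^2=O(dn^{-4/3})$. For a variable $F$ that includes $V$, say that $\zeta$ is *$c$-Gaussian given $F$* if

$$
\mathbb E\,\mathsf W^2(\mathcal L(\zeta\mid F),\mathcal N(0,c\Sigma))=O(dn^{-4/3}).
$$

We use two observations.

**Differences.** For disjoint nonempty $A,B\subseteq[m]$, the vector $\bar W_B-\bar W_A$ is $(1/|A|+1/|B|)$-Gaussian given $(V,M_A)$. Indeed, by (9) and conditional independence, $\bar W_B-X$ can be coupled to a $\mathcal N(0,\Sigma/|B|)$ vector that is independent of $(X,M_A)$ given $V$. Add $X-\bar W_A$ and use (8).

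**Gluing.** Suppose $\zeta(F,\Omega)$ and $\zeta'(F,\Omega')$ are both $c$-Gaussian given $F$. Couple them optimally given $F$, and then draw $\Omega$ and $\Omega'$ from their conditional laws. This gives $\zeta\approx\zeta'$ and preserves the laws of $(F,\Omega)$ and $(F,\Omega')$ exactly.

Fix integers $0\le p<t<\beta m$. For large $n$, any $t$ groups contain at most $\lfloor\beta n\rfloor$ workers. Split $[m]$ into sets $S,P,Q$ with $|P|=|Q|=p$, and put

$$
e=t-p,\qquad\ell=m-p,\qquad h=\ell-e=m-t,\qquad\lambda=\sqrt{e/\ell}.
$$

**Step 1: cancelling noise.** Skip this step if $p=0$. Both $\bar W_Q-\bar W_S$ and $-(\bar W_P-\bar W_S)$ are $(1/|S|+1/p)$-Gaussian given $(V,M_S)$. Gluing gives a new joint law of $(V,M_1,\dots,M_m)$ under which

$$
\bar W_P+\bar W_Q\approx2\bar W_S.\tag{10}
$$

For each $I\in\{S\cup P,\,S\cup Q\}$, the pair $(V,M_I)$ keeps its original law. Let $\hat X$ be the output of the decoder on these messages.

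**Step 2: many plausible sources.** Choose one of the two sets $I$ and a subset $T\subseteq S$ of size $e$. Put

$$
H=I\setminus T,\qquad x_H=\bar W_H+\lambda(\bar W_H-\bar W_T).
$$

Since $\lambda^2(1/h+1/e)=1/h$, the vector $x_H-\bar W_H$ is $(1/h)$-Gaussian given $(V,M_H)$. By (8) and gluing, we can draw $X_H\approx x_H$ so that $(X_H,V,M_H)$ has exactly the original law of $(X,V,M_H)$. Only $t$ groups lie outside $H$. Hence, if the code has distortion $D$,

$$
\mathbb E\|\hat X-X_H\|^2\le dD.\tag{11}
$$

**Step 3: the sources are far apart.** Write $x_H=\sum_j\alpha_jW_j$. Using $h=\ell(1-\lambda^2)$, we find

$$
\|\alpha\|^2=\frac2{\ell(1-\lambda)},\qquad\alpha(S)=1-\frac p{\ell(1-\lambda)} .
$$

Consequently,

$$
\Big\|\alpha-\frac{\mathbf 1_S}{|S|}\Big\|^2=\frac1{m-2p}\cdot\frac{1+\lambda}{1-\lambda}=:\kappa .
$$

The coefficients of $x_H-\bar W_S$ sum to zero and are supported on $I$. So (9) and conditional independence give $\mathbb E\|x_H-\bar W_S\|^2=\kappa\,\mathbb E\operatorname{tr}\Sigma+o(d/n)$.

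Let $\bar x$ be the average of $x_H$ over all choices of $(I,T)$. By symmetry and (10), $\bar x\approx\bar W_S$. An average minimizes the mean squared distance, so

$$
\operatorname{avg}_H\mathbb E\|\hat X-x_H\|^2\ge\operatorname{avg}_H\mathbb E\|\bar x-x_H\|^2=\kappa\,\mathbb E\operatorname{tr}\Sigma+o(d/n).
$$

Combine this with (7), (11) and $X_H\approx x_H$. Uniformly over codes,

$$
nD\ge m\kappa\Big(\frac{1-e^{-2r}}{1-2\delta}+\delta\Big)^{-1}-o(1).
$$

Let $n\to\infty$ and then $\delta\to0$. Finally, let $t/m\to\beta$ and $p/m\to\max(0,1-\frac1{4\beta})$. By (3), $m\kappa\to k(\beta)$. ∎

### C.4 Proof of Lemma C.1

**Scores.** Discard message values of probability zero. For $w\in[1/2,1]$ and a standard Gaussian vector $G$, define

$$
p_{i,w}(c\mid x)=\mathbb P\big(e_i(x+\sqrt w\,G)=c\big),\qquad\psi_{i,w}=\nabla_x\log p_{i,w},\qquad\Gamma_{i,w}=\nabla_x\psi_{i,w}.
$$

For fixed $x$, we have $\psi_{i,w}=\mathbb E[G\mid c]/\sqrt w$. Therefore

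$$
\mathbb E\psi_{i,w}=0,\qquad-\mathbb E\Gamma_{i,w}=\mathbb E\,\psi_{i,w}\psi_{i,w}^\top\preceq2I .\tag{12}
$$

Let $Y_i^w$ be a Brownian motion that runs from $Y_i^1=X$ to $Y_i^0=Y_i$ as $w$ decreases. Put $F_i(w)=\mathbb E\|\psi_{i,w}(C_i,Y_i^w)\|^2$. By (P3) and concavity in the individual rates,

$$
\sum_iF_i(w)\le nd(1-e^{-2r})/w .\tag{13}
$$

For $w<w'$, the function $\nabla p_{i,w'}$ is the convolution of $\nabla p_{i,w}$ with $\mathcal N(0,(w'-w)I)$. By Bayes' rule, $\psi_{i,w}(C_i,Y_i^w)$ is therefore a martingale for the filtration generated by $C_i$ and the path. Its quadratic variation is $\int\|\Gamma_{i,w}\|_F^2\,dw$, so

$$
F_i(w)-F_i(w')=\int_w^{w'}\mathbb E\|\Gamma_{i,z}(C_i,Y_i^z)\|_F^2\,dz .
$$

Set $\tau=n^{-2/3}$, and take $n$ large enough that $\tau<\min(\delta,\sigma^2)$. Averaging over $u\in[1-2\delta,1-\delta]$ and using (13), we find a value $u$ with

$$
\sum_i\mathbb E\|\Gamma_{i,u}(C_i,Y_i^u)\|_F^2=O(nd),\qquad\sum_i\big(F_i(u)-F_i(u+\tau)\big)=O(\tau nd).\tag{14}
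$$

**Construction.** Split the source and the noises into independent centered Gaussian parts:

$$
X=V+\xi,\qquad N_i=B_i+N_i',
$$

where $\xi$, $B_i$ and $N_i'$ have covariances $\tau I$, $(1-u)I$ and $uI$. Let $Z_i=\sqrt\delta X+G_i$, with fresh standard Gaussian vectors $G_i$. The variable $M_j$ lists $(C_i,B_i,Z_i)$ over group $j$. Put

$$
\psi_i=\psi_{i,u}(C_i,X+B_i),\qquad\Gamma_i=\Gamma_{i,u}(C_i,X+B_i),\qquad\hat\psi_i=\psi_{i,u+\tau}(C_i,V+B_i).
$$

The martingale property gives

$$
\hat\psi_i=\mathbb E[\psi_i\mid C_i,V,B_i],\qquad\mathbb E\|\psi_i-\hat\psi_i\|^2=F_i(u)-F_i(u+\tau).
$$

With $b=n/m$, define

$$
J_i=\mathbb E[\hat\psi_i\hat\psi_i^\top\mid V],\qquad\bar J=\frac1n\sum_iJ_i,\qquad\Lambda=b(\bar J+\delta I),\qquad\Sigma=\Lambda^{-1}.
$$

Then $b\delta I\preceq\Lambda\preceq3bI$. Bound (7) follows from $\operatorname{tr}\Sigma\ge d^2/\operatorname{tr}\Lambda$, Jensen's inequality and (13).

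Since $\|J_i\|_F^2\le4d$, averaging over uniformly random partitions shows that some fixed partition into equal groups $A_1,\dots,A_m$ satisfies

$$
\sum_j\mathbb E\Big\|\sum_{i\in A_j}J_i-b\bar J\Big\|_F^2\le4nd .\tag{15}
$$

Use this partition, and set

$$
W_j=V+\Sigma\sum_{i\in A_j}\big(\hat\psi_i+\sqrt\delta Z_i-\delta V\big),\qquad\Psi_j=\sum_{i\in A_j}\big(\psi_i+\sqrt\delta G_i\big).
$$

The vector $\Psi_j$ is the gradient, at $X$, of the log-likelihood of $M_j$.

**Linearization.** We have $\Lambda(W_j-X)=\Psi_j+R_j$, where

$$
R_j=\sum_{i\in A_j}(\hat\psi_i-\psi_i-J_i\xi)+\Big(\sum_{i\in A_j}J_i-b\bar J\Big)\xi .
$$

We claim that

$$
\mathbb E\|R_j\|^2=O(n^{2/3}d).\tag{16}
$$

By (15), the last term has mean square $O(\tau nd)$. The terms of the first sum are independent given $(V,X)$. By (14), their expected total conditional variance is $O(\tau nd)$. Their conditional means are $\mu_i=\mathbb E[\hat\psi_i\mid V,X]-J_i\xi$.

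Given $(V,B_i)$, the vector $\hat\psi_i$ is a centered function of $\xi+N_i'$. Because $\mathbb E[\xi+N_i'\mid C_i,V,B_i]=(u+\tau)\hat\psi_i$, its Hermite component of degree one is

$$
\mathbb E[\hat\psi_i\hat\psi_i^\top\mid V,B_i]\,(\xi+N_i').
$$

Apply (P2) with $j=2$ to the remainder, and then average over $B_i$. This gives $\mathbb E\|\mu_i\|^2=O(\tau^2d)$. The means thus contribute $O(n^2\tau^2d)$, which proves (16).

**Proof of (8).** The log-density of $X$ given $(V,M_H)$ has gradient

$$
\sum_{j\in H}\Psi_j-\xi/\tau=-|H|\Lambda(X-\bar W_H)-\sum_{j\in H}R_j-\xi/\tau .
$$

The last two terms have mean square $O(n^{2/3}d)$. Apply (P1) with $\lambda=b\delta$.

**Proof of (9).** Fix a group $A=A_j$. All sums below run over $A$. Put $v=b\delta$ and write $\Psi=\Psi_j=\sum_i\psi_i+\sqrt v\,G$, where $G$ is an independent standard Gaussian vector. Let $p$ be the density of $\Psi$ given $(V,X)$, and let $\mathbb E'$ denote expectation given $(V,X,\Psi)$. Then $\nabla\log p(\Psi)=-\mathbb E'G/\sqrt v$.

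Given $(V,X)$, the joint density of $(C_A,B_A,\Psi)$ is proportional to

$$
\exp\Big(-\frac{\|\Psi-\sum_i\psi_i\|^2}{2v}\Big)\prod_ip_{i,u}(C_i\mid X+B_i)\exp\Big(-\frac{\|B_i\|^2}{2(1-u)}\Big).
$$

Its gradient in $B_i$ is integrable by (12) and (14), so it integrates to zero. This says that

$$
\mathbb E'\big[\psi_i-B_i/(1-u)+\Gamma_iG/\sqrt v\big]=0 .
$$

Sum over $i$ and use $\Lambda=b\bar J+vI$ to obtain

$$
\Psi+\Lambda\nabla\log p(\Psi)=\frac{\sum_i\mathbb E'B_i}{1-u}-\frac1{\sqrt v}\,\mathbb E'\Big[\Big(\sum_i\Gamma_i+b\bar J\Big)G\Big].\tag{17}
$$

*The first term of (17).* A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/(2(1-u))$ with respect to the law of $B_i$. Together with data processing, this gives

$$
\mathbb E\|\mathbb E'B_i\|^2\le2I(B_i;\Psi\mid V,X)\le2I\big(B_i;\psi_i/\sqrt v+G\mid V,X\big).
$$

The last mutual information is at most the expected relative entropy of $\mathcal L(\psi_i/\sqrt v+G\mid V,X,B_i)$ with respect to $\mathcal N(0,I)$. Bound this by the Rényi divergence of order two, which equals

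$$
\log\mathbb E\big[e^{\langle\psi_i,\psi_i^*\rangle/v}\,\big|\,V,X,B_i\big],
$$

where $\psi_i^*$ is a conditionally independent copy of $\psi_i$. Now $\psi_i$ is a conditional expectation of $N_i'/u$. By Jensen's inequality, for large $n$ the last display is at most

$$
-\tfrac d2\log\big(1-(uv)^{-2}\big)=O(d/n^2).
$$

By the triangle inequality, the first term of (17) has mean square $O(d)$.

*The second term of (17).* Its mean square is at most $\mathbb E\|\sum_i\Gamma_i+b\bar J\|_F^2/v$. Let $K_i=\mathbb E[\psi_i\psi_i^\top\mid V,X]$, and decompose

$$
\sum_i\Gamma_i+b\bar J=\sum_i(\Gamma_i+K_i)+\sum_i(J_i-K_i)+\Big(b\bar J-\sum_iJ_i\Big).
$$

By (12), the first sum has conditionally independent centered terms. By (14), its mean square is $O(nd)$. The third part obeys the same bound by (15). For the second sum, write

$$
K_i-J_i=\big(K_i-\mathbb E[K_i\mid V]\big)+\mathbb E\big[(\psi_i-\hat\psi_i)(\psi_i-\hat\psi_i)^\top\mid V\big].
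$$

Given $V$, the matrix $K_i$ is the average over $B_i$ of a function of $\xi+B_i$ whose squared Frobenius norm is at most $4d$. By (P2) with $j=1$, the first piece has mean square $O(\tau d)$. The second piece lies between $0$ and $2I$, so its mean square is at most $2(F_i(u)-F_i(u+\tau))$. Cauchy–Schwarz and (14) now give $\mathbb E\|\sum_i(J_i-K_i)\|_F^2=O(n^2\tau d)$.

Altogether, (17) has mean square $O(n^{1/3}d)$. Since $b\delta I\preceq\Lambda\preceq3bI$, applying (P1) to $\mathcal N(0,\Lambda)$ yields

$$
\mathbb E\,\mathsf W^2\big(\mathcal L(\Psi_j\mid V,X),\,\mathcal N(0,\Lambda)\big)=O(n^{1/3}d).
$$

Finally, $W_j-X=\Sigma(\Psi_j+R_j)$ and $\|\Sigma\|=O(1/n)$. Together with (16), this proves (9). ∎
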